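# Convergence of Private Evolution via Sign Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

*Private Evolution (PE)* builds differentially private synthetic data by letting private samples vote on random variations of synthetic ones. Lin et al. (2024) proved its basic guarantee for $N$ points in a $d$-dimensional ball of diameter $D$. With $L$ Gaussian variations per scale, the noiseless algorithm reaches Wasserstein error $\eta$ with probability $1-\tau$ after $O\big(d\log(D/\eta)/\log L+\log(N/\tau)\big)$ iterations. Their proof combines three tail estimates.

In this paper, we prove the same theorem *without any of them*. In suitable coordinates, we pick a variation by looking only at about $\log L$ of its signs. This choice leaves all magnitudes untouched, so two moments of a single Gaussian coordinate and Markov's inequality finish the proof. The constants are explicit, and the proof covers every $L\ge2$ with $\log L\le d$. We also derive the private version of the theorem, whose output must be rounded for the original conclusion to hold.

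## 1 Introduction

Differentially private (DP) synthetic data lets one share a dataset's statistics while protecting its records. PE (Lin et al., 2024) produces such data using only the inference APIs of a generative model. It keeps a population of candidates, lets each private sample vote for the nearest one, and asks the model for variations of the winners.

The convergence theorem behind PE has two delicate features. First, $L$ variations speed up the search by a factor of $\log L$. Second, the price $\log(N/\tau)$ of succeeding for all samples at once is *added* to the number of iterations, and is not multiplied by the dimension. The original proof obtains these features from Gaussian maxima, $\chi^2$ concentration and a Chernoff bound. This suggests the following question:

> *Can the full convergence rate of PE be proved without tail estimates?*

We show that it can. Our contributions are:

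**(1) New proof (§5.1).** We select a variation by its signs, which are fair coins independent of its length. The rest is a two-moment calculation.

**(2) Explicit statement (§4).** The theorem holds for the original algorithm and variation scales, with no need for $L$ or $d/\log L$ to be large.

**(3) The private case (§5.2, App. A).** The private theorem of Lin et al. is false as printed, because the output weights are noisy. We prove it, with the same parameters, when the last histogram is rounded as in González et al. (2025). We also bound the error without rounding.

## 2 Background and Related Work

**Differential privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP (Dwork et al., 2006) if $\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]+\delta$ for every event $E$ and all datasets $X,X'$ that differ by adding or removing one record.

**Wasserstein distance.** For $p\in[1,\infty]$, $W_p(\mu,\nu)$ is the least $L^p$ norm of $\|X-Y\|$ over couplings of $X\sim\mu$ and $Y\sim\nu$. We identify a dataset with its empirical distribution.

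**Convergence of PE.** The results we reprove are Thms. 1 and 2 of Lin et al. (2024). González et al. (2025) analyze a variant of PE on arbitrary data. They use two variations per scale and prove a contraction by $1-\Theta(1/d)$ in expectation. McMillan et al. (2026) allow general variation APIs under an anticoncentration assumption, and show that a single variation contracts the distance with constant probability. For Gaussians their factor is again $1-\Theta(1/d)$. Neither contraction carries the factor $\log L$. To our knowledge, the original proof is the only earlier proof of the full statement.

**Random search.** From the viewpoint of one private sample, PE is an evolution strategy that minimizes the distance to that sample. Jägersküpper (2006) analyzes such strategies with many offspring, and Golovin et al. (2020) use geometrically spaced scales. Applying Markov's inequality to a contracting potential is standard drift analysis (Hajek, 1982; Doerr & Goldberg, 2013).

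**Choosing signs.** Bergou et al. (2020) try both $w$ and $-w$, which turns an inner product into its absolute value. This is a one-sign relative of our argument. Matching several signs at once is a familiar device in lower bounds for online learning (Ben-David et al., 2009). We have not seen it applied to the present problem, where its benefit is that it does not bias the length of the step.

## 3 The Convergence Problem

### 3.1 Motivation

The natural variation to follow is the one best correlated with the direction of the target. One must then estimate how large that correlation is and make sure that the variation is not too long. Selecting by signs removes both estimates.

| Task | Lin et al. (2024) | This paper |
|---|---|---|
| Find a variation in a good direction | Lower tail of the maximum of $L$ Gaussians | $k$ fair coins are all heads with probability $2^{-k}$ |
| Control its length | $\chi^2$ tail and a union bound over $L$ variations | $\mathbb E\lVert w\rVert^2=d$ |
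| Combine the iterations | Chernoff bound for adaptively generated successes | Markov's inequality |

### 3.2 Problem Formulation

We use the model in which Lin et al. prove their theorems. Norms are Euclidean, and $\log$ is the natural logarithm. Fix $0<\eta<D$ and $0<\tau<1$.

**Data.** The private dataset $S_{\rm priv}\subset\mathbb R^d$ has $N$ samples, counted with multiplicity. It lies in a ball of diameter $D$, which also contains the nonempty initial population $S_1$.

**Variations.** The variations of a point $z$ are $L$ fresh independent samples from $\mathcal N(z,a_i^2I_d)$ at each of the scales
$$
a_i=\frac{D\sqrt{\log L}}{2^i d},\qquad 1\le i\le r:=\lceil\log_2(D/\eta)\rceil .
$$

**Algorithm.** Given a noise level $\sigma\ge0$ and a threshold $H\ge0$, iteration $t=1,\dots,T$ runs as follows.

1. Each private sample votes for its nearest point of $S_t$, with ties broken by a fixed order. Let $c_t(z)$ be the number of votes for $z$.
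2. Set $h_t(z)=\max\{c_t(z)+\xi_t(z)-H,\,0\}$, with independent $\xi_t(z)\sim\mathcal N(0,\sigma^2)$. Normalize $h_t$ to a distribution $\mathcal P_t$. If $h_t\equiv0$, report failure.
3. Choose parents $S_t'$ from $S_t$ so that $S_t'\supseteq\operatorname{supp}\mathcal P_t$.
4. Let $S_{t+1}$ consist of the parents and their variations.

The output is $\mathcal P_T$.

### 3.3 Scope of This Work

We keep the outer frame of Lin et al.: follow one private sample, use the scale that matches its current distance, and take a union bound over the samples. The reduction from the private to the non-private case is also theirs. What we replace is the probabilistic core. Thm. 1 relies on no cited result. Thm. 2 also uses standard privacy accounting and the usual tail bound for the privacy noise.

## 4 Convergence via Sign Patterns

**Without privacy noise.** Our main result is Thm. 1 of Lin et al., with explicit constants.

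**Theorem 1.** *Let $L\ge2$, $\log L\le d$ and $\sigma=H=0$. If*
$$
T\ \ge\ 1+48\,\frac{d\log(D/\eta)}{\log L}+96\log\frac N\tau, \tag{1}
$$
*then with probability at least $1-\tau$ we have $W_p(S_{\rm priv},\mathcal P_T)\le\eta$ for all $p\in[1,\infty]$.*

The leading $1$ counts the first vote, which precedes all variations. In particular, (1) holds for every $T\ge2$ with $T\ge192\big(d\log(D/\eta)/\log L+\log(N/\tau)\big)$, which is the form of the original hypothesis.

The idea is to spread the direction of the target evenly over $k\approx\log L$ coordinates. With constant probability, one of the $L$ variations has the right sign in all $k$ of them. At distance $s$ and scale $a$, this variation lowers the squared distance by about $sa\sqrt k-a^2d$ on average. At the right scale, this is of order $s^2k/d$.

**With privacy noise.** As in Lin et al., suppose that each distinct private point occurs $B$ times. We make their counting convention explicit: $|S_1|\le N$, and $|S_t'|\le N$ whenever $|\operatorname{supp}\mathcal P_t|\le N$. All parameters, including $B$ and this size cap, are public. The algorithm accesses the private data only through the noisy histograms.

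Define the *rounded output* $\widehat{\mathcal P}_T$ by rounding $h_T(z)+H$ to the nearest multiple of $B$ for each $z\in\operatorname{supp}\mathcal P_T$, and then normalizing.

**Theorem 2.** *Let $L\ge2$, $\log L\le d$ and $0<\varepsilon\le\log(1/\delta)$. Suppose that $T$ satisfies (1) with $\tau/2$ in place of $\tau$, and that*
$$
\sigma\ge\frac{2\sqrt{T\log(1/\delta)}}{\varepsilon},\qquad H\ge3\sigma\sqrt{\log(TLN/\tau)},\qquad B\ge2H .
$$
*Then the algorithm is $(\varepsilon,\delta)$-DP, and with probability at least $1-\tau$ both of the following hold:*

*(a) $W_p(S_{\rm priv},\widehat{\mathcal P}_T)\le\eta$ for all $p\in[1,\infty]$;*

*(b) $W_p(S_{\rm priv},\mathcal P_T)\le\eta+D\,(2H/B)^{1/p}$ for all $p\in[1,\infty)$.*

Lin et al. state (a) for the unrounded output $\mathcal P_T$. App. A shows that this fails for every value of $B$.

## 5 Proofs of the Convergence Theorems

### 5.1 Proof of Thm. 1

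Write $\ell=\log L$ and $m=d/(2\ell)$. Fix $x\in S_{\rm priv}$, and let $R_t$ be its distance to $S_t$. The point that $x$ votes for is a parent and so stays in the population. Hence $D\ge R_1\ge R_2\ge\cdots$.

**Claim 1.** *Condition on the run up to the choice of $S_t'$. If $R_t>\eta$, then $\mathbb E\,R_{t+1}^m\le\big(1-\tfrac1{96}\big)R_t^m$.*

*Proof.* Let $z$ be the point that $x$ votes for, and let $s=R_t\in(\eta,D]$. Some $D/2^i$ with $1\le i\le r$ lies in $[s/2,s]$. So $S_{t+1}$ contains $z$ and $L$ points $z+aw$, where the vectors $w$ are independent standard Gaussians and $a=\lambda s\sqrt\ell/d$ for some $\lambda\in[\frac12,1]$.

*Signs.* Let $k=\lceil\ell\rceil$, so that $k\le d$ and $2^k\le2L$. Work in an orthonormal basis in which
$$
x-z=\frac s{\sqrt k}\,(\underbrace{1,\dots,1}_{k},0,\dots,0).
$$
Call a vector *aligned* if its first $k$ coordinates are positive. At least one of our $L$ vectors is aligned with probability $1-(1-2^{-k})^L\ge1-e^{-1/2}>\frac13$.

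Condition on the signs of all $L$ vectors. Suppose that one is aligned, and let $w$ be the first such vector. Signs are independent of magnitudes, so $|w_1|,\dots,|w_d|$ are still distributed as absolute values of standard Gaussians.

*Distance.* Put
$$
A=\frac1k\sum_{j\le k}|w_j|,\qquad G=\max\Big\{2A-\frac{\|w\|^2}{d},\,0\Big\}.
$$
Since $\langle x-z,w\rangle=s\sqrt k\,A\ge s\sqrt\ell\,A$ and $\lambda^2\le\lambda$, expanding the square gives
$$
\frac{\|x-z-aw\|^2}{s^2}\le1-\frac{\lambda\ell}{d}\Big(2A-\frac{\|w\|^2}{d}\Big).
$$
Together with $R_{t+1}\le s$, this yields $(R_{t+1}/s)^2\le1-\lambda\ell G/d\le e^{-\ell G/(2d)}$. Therefore $(R_{t+1}/s)^m\le e^{-G/8}$.

*Moments.* We have $\mathbb E|w_j|=\sqrt{2/\pi}>\frac34$ and $\mathbb Ew_j^2=1$. Thus $\mathbb EG\ge2\cdot\frac34-1=\frac12$ and, by convexity, $\mathbb EG^2\le4\,\mathbb EA^2\le4$. As $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$
\mathbb E\,e^{-G/8}\le1-\frac1{16}+\frac4{128}=1-\frac1{32}.
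$$
If no vector is aligned, we still have $R_{t+1}\le s$. Averaging over the signs gives $\mathbb E(R_{t+1}/s)^m\le1-\frac13\cdot\frac1{32}$. ∎

Let $\Phi_t=R_t^m\,\mathbf 1\{R_t>\eta\}$. Once $\Phi_t$ is zero it stays zero, so Claim 1 gives $\mathbb E\Phi_{t+1}\le e^{-1/96}\,\mathbb E\Phi_t$. By Markov's inequality and (1),
$$
\Pr[R_T>\eta]\le\frac{\mathbb E\Phi_T}{\eta^m}\le\Big(\frac D\eta\Big)^{m}e^{-(T-1)/96}\le\frac\tau N. \tag{2}
$$
So with probability at least $1-\tau$, every private sample casts its last vote for a point within distance $\eta$. Sending each sample to that point couples $S_{\rm priv}$ with $\mathcal P_T=c_T/N$. This coupling shows that $W_p\le\eta$ for all $p\in[1,\infty]$. ∎

### 5.2 Proof of Thm. 2

**Step 1: Privacy.** We use the following result of Bun & Steinke (2016). An adaptive composition of $T$ Gaussian mechanisms, each with $\ell_2$ sensitivity $1$ and standard deviation $\sigma$, is $\big(\rho+2\sqrt{\rho\log(1/\delta)},\,\delta\big)$-DP, where $\rho=T/(2\sigma^2)$.

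Adding or removing a sample changes one count by one, and everything else is post-processing. Here $\rho\le\varepsilon^2/(8\log(1/\delta))$, so the first privacy parameter is at most $\varepsilon/8+\varepsilon/\sqrt2<\varepsilon$.

**Step 2: The noise is small.** Let $M=2TLN$, and draw in advance the noise for the first $M$ bins of each iteration. Let $\mathcal E$ be the event that all these values lie in $(-H,H)$. The bound $\Pr[|\xi|\ge H]\le2e^{-H^2/(2\sigma^2)}$ and $L\ge2$ give
$$
\Pr[\mathcal E^c]\le4T^2LN\Big(\frac{\tau}{TLN}\Big)^4\le\frac\tau2 .
$$

Assume that $\mathcal E$ holds and that $|S_t|\le M$. Copies of a point vote together, so every count is a multiple of $B\ge2H$. Therefore $\operatorname{supp}\mathcal P_t$ is exactly the set of points that received votes, and it has at most $N$ elements. Since (1) implies $r\le T$, we get $|S_{t+1}|\le N(1+rL)\le M$. By induction, on $\mathcal E$ this description of the support holds in every iteration.

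**Step 3: The population converges.** Consider an auxiliary run with the same randomness, which never reports failure and adds to the parents any missing point that received a vote. The proof of (2) needs only that such points are parents, so it applies to this run with $\tau/2$ in place of $\tau$. On $\mathcal E$ the two runs coincide. Thus, with probability at least $1-\tau$, the event $\mathcal E$ holds and every private sample casts its last vote within distance $\eta$. We assume this from now on.

**Step 4: The weights.** Each noise value is smaller than $H\le B/2$ in absolute value, so rounding recovers $c_T$ exactly. Hence $\widehat{\mathcal P}_T=c_T/N$, and the coupling of §5.1 proves (a).

For (b), let $\beta=2H/B\le1$. Then $(1-\beta)c_T\le h_T\le c_T$ pointwise, and so $\mathcal P_T\ge(1-\beta)c_T/N$. Send a $1-\beta$ fraction of each sample's mass to the point it voted for, and match the remaining mass $\beta$ arbitrarily. The first part moves at most $\eta$. The second moves at most $\eta+D$, because every point of $\operatorname{supp}\mathcal P_T$ is within $\eta$ of $S_{\rm priv}$. Minkowski's inequality gives $W_p\le\eta+D\beta^{1/p}$. ∎

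## 6 Limitations and Future Work

**Variations.** Claim 1 uses little about the Gaussian law. It holds, with the same proof, whenever the law of $w$ is invariant under orthogonal maps and satisfies $\Pr[w_1=0]=0$, $\mathbb E|w_1|\ge\frac34$ and $\mathbb Ew_1^2\le1$. No higher moment is needed. The symmetry is essential to our argument, however, so it does not cover the anisotropic APIs of McMillan et al. (2026).

**Model.** (1) We inherit the idealizations of Lin et al., including the retention of all winners and the multiplicity assumption. González et al. (2025) and McMillan et al. (2026) give guarantees of a different kind without them. (2) Rounding requires $B$ to be known. (3) We have not optimized the constants.

## A Why Rounding Is Needed

Let $\sigma>0$, and let $S_{\rm priv}$ consist of $B$ copies each of two points $x,x'$ with $\|x-x'\|>2\eta$. The closed balls of radius $\eta$ around $x$ and $x'$ are disjoint. If $W_\infty(S_{\rm priv},\mathcal P_T)\le\eta$, then $\mathcal P_T$ gives each ball mass exactly $\frac12$. The totals $U$ and $U'$ of $h_T$ over the two balls must therefore satisfy $U=U'>0$.

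Given $S_T$, the variables $U$ and $U'$ are independent. Each is a finite sum of positive parts of independent nondegenerate Gaussians, so neither has an atom away from $0$. Hence $\Pr[U=U'>0]=0$. The unrounded output thus has $W_\infty$ error at most $\eta$ with probability zero, whatever the values of $T$, $H$ and $B$.
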